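\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\Sign}{\operatorname{Sign}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}

\title{The Price of Symmetric Noise: Optimal Rates of\\ Stochastic Sign-based Compression for Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign-based compression lets a client in Federated Learning (FL) upload one bit per coordinate, and its bias is commonly controlled by adding symmetric noise before taking the sign. Tang, Wang and Chang \cite{tang} showed that uniform noise gives the $\eps^{-4}$ complexity of uncompressed methods for finding an $\eps$-stationary point, multiplied by the dimension. We determine what is possible without that factor. Consider stateless, randomly sampled, $L$-smooth clients with gradient bound $G$, minibatch variance $\zeta^2$ and $E$ local steps, and an initial gap $\Delta\le G^2/L$. In high dimension and for small $\eps$, the optimal number of messages is
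\[
\widetilde\Theta\Big(\frac{L\Delta G^3}{\eps^5}+\frac{L\Delta\zeta^4}{E^2\eps^6}\Big).
\]
The lower bound holds for every server algorithm, every local stepsize, and all adaptively chosen coordinatewise noise distributions with median zero. Thus no such method matches the uncompressed rate, and local steps do not remove the loss caused by heterogeneous data. The upper bound uses Gaussian noise at several scales and depends on the dimension only through logarithms. One-sided noise restores the uncompressed rate up to one logarithm, so the loss is due to the symmetry of the noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

A server and a large pool of $M$ clients wish to solve
\begin{align}\label{eq:problem}
\min_{x\in\Rbb^d} f(x)=\frac1M\sum_{i=1}^M f_i(x),
\end{align}
where the local objectives $f_i$ are smooth, possibly non-convex, and different from one another. In federated averaging (FedAvg) \cite{mcmahan}, sampled clients run $E$ steps of SGD and upload the result. Uploading only the sign of each coordinate \cite{bernstein} shortens a message to $d$ bits, but it introduces a bias that can prevent convergence \cite{karimireddy,chen}.

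A remedy that needs no memory on the clients is to send $\Sign(g+\xi)$ in place of $\Sign(g)$, where $\xi$ is symmetric noise \cite{chen,jin,safaryan}. Tang, Wang and Chang \cite{tang} unified these operators and combined them with local steps in the algorithm $z$-SignFedAvg. After $\tau$ gradient queries per client, their bound on the squared gradient norm decays as $\tau^{-1/3}$ for Gaussian noise. For uniform noise and bounded minibatch errors it decays as $\tau^{-1/2}$, which is the exponent of uncompressed FedAvg.

These bounds contain the sum of $d$ coordinatewise smoothness constants, which is $dL$ for a general $L$-smooth objective. The number of messages they require is therefore $d$ times that of uncompressed SGD, while each message is only 32 times shorter. For large models the relevant question is the dimension-free one: can some choice of symmetric noise, local stepsize and server rule match the uncompressed rate? We show that none can, and we find the best rate that can be achieved.

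\textbf{An example in which symmetric noise is expensive.}
Fix an unknown $v\in\{\pm1\}^d$. Suppose that a client's gradient equals $\eps v(j)/(\rho\sqrt d)$ on a random $\rho$-fraction of the coordinates $j$ and is zero elsewhere. The mean gradient has norm $\eps$, and a client's gradient has norm $G=\eps/\sqrt\rho$. About $1/\rho$ uncompressed messages reveal most of $v$. With symmetric noise, a client that has nothing to report on a coordinate sends a fair coin. Each vote then has bias at most $\rho$, and about $1/\rho^2=G^4/\eps^4$ messages are needed.

Smooth clients can switch on such a gradient over a distance $G/L$, along which $f$ decreases by $\eps G/L$. A gap $\Delta$ thus leaves room for $L\Delta/(\eps G)$ consecutive problems of this kind. This suggests the complexity $L\Delta G^3/\eps^5$, which turns out to be correct.

\textbf{Main contributions.}
\begin{enumerate}
\renewcommand{\labelenumi}{(\theenumi)}
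\item \textbf{A lower bound for all symmetric noise.} Every method needs $\Omega(L\Delta G^3\eps^{-5}+L\Delta\zeta^4E^{-2}\eps^{-6})$ messages in high dimension (Theorem~\ref{thm:lower}). The server may be randomized and fully adaptive, and the clients may run local SGD with any stepsize. The first term is present even with exact local gradients, and the second even with bounded minibatch errors.
\item \textbf{A matching algorithm.} MS-SignFedAvg attains this bound up to logarithmic factors (Theorem~\ref{thm:upper}). It uses Gaussian noise, reads only vote counts, and needs only a finite minibatch variance.
\item \textbf{The cause of the loss.} One-sided noise gives $\widetilde\Oc(\eps^{-4})$ messages in the same model (Proposition~\ref{prop:onesided}). If the bits are randomly flipped after compression, this advantage disappears, and the exponents $5$ and $6$ are optimal for all noise distributions (Corollary~\ref{cor:flip}).
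\end{enumerate}

\textbf{Organization.}
Section~\ref{sec:sign} gives the two properties of the noisy sign operator on which the results rest. Section~\ref{sec:main} contains the model, the algorithm and the theorems, and Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\textbf{Notations.}
The $j$-th entry of a vector $x$ is $x(j)$, and $\|\cdot\|$ is the Euclidean norm. Scalar functions act on vectors entrywise. We put $\Sign(w)=1$ for $w\ge0$ and $\Sign(w)=-1$ for $w<0$. We write $I$ for mutual information, $\KL$ for relative entropy, and $\kl(a\|b)$ for the relative entropy of two Bernoulli laws. The letters $c,C$ denote positive absolute constants that may change from line to line. A tilde hides factors polylogarithmic in $d$ and the other parameters.

\subsection{Related works}

\textbf{Stochastic sign-based methods.}
Noise before the sign was analyzed in \cite{chen,jin,safaryan,xiang,tang}. Later work adapts the noise scale coordinatewise \cite{stosign} or adds variance reduction \cite{jiang}, and \cite{tao} proves lower bounds for SignSGD itself. These results concern particular update rules. We are not aware of an earlier bound that separates all symmetric-noise methods from uncompressed SGD.

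\textbf{Lower bounds.}
Our hard instance builds on the chain of \cite{carmon}. From \cite{arjevani}, where the unquantized $\eps^{-4}$ bound is proved, it takes the idea of placing the noise on the current link. The compression bounds of \cite{huang} let an adversary choose the compressor, and the information-theoretic bounds of \cite{acharya,menart} concern convex problems. A chain whose links each carry an information cost is used in \cite{zhang} for zeroth-order optimization. To handle local steps we adapt the converse of Gel'fand and Pinsker \cite{gp} for channels whose state is known to the sender.

\textbf{Estimation from one-bit messages.}
Lau and Scarlett \cite{lau} determine the sample complexity of estimating a scalar mean from threshold queries. They also note that dithering over a single fixed range costs order $\eps^{-4}$ samples under finite variance. Proposition~\ref{prop:onesided} applies their geometric grid to gradients. The server rule in our algorithm combines soft thresholding \cite{donoho} with the intersection of confidence intervals \cite{lepski,gn}.

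\section{Sign operator with balanced noise}\label{sec:sign}

\begin{definition}[Balanced noise]
A real random variable $\xi$ is balanced if $\Pbb(\xi\ge0)\ge\frac12$ and $\Pbb(\xi\le0)\ge\frac12$.
\end{definition}

Every symmetric distribution is balanced. This includes the $z$-distributions of \cite{tang} at every scale, and also $\xi=0$.

\textbf{Key observation.}
In the example above, the client controls a random $\rho$-fraction of the bits, and the other bits are random. Local steps can make the controlled bits depend on one another, and on their own positions, in a complicated way. The following lemma shows that no such dependence raises the information above order $\rho^2$ per coordinate.

\begin{lemma}\label{lm:gp}
Let $S\subseteq\{1,\dots,m\}$ contain each index independently, with a common probability at most $\rho$. Let $Q$ be a product law on $\{\pm1\}^m$ whose marginal probabilities lie in $[a,1-a]$, where $a>0$. Suppose that, given $S$, the entries of $Y\in\{\pm1\}^m$ outside $S$ have their law under $Q$ and are independent of the entries in $S$. Then the law $P_Y$ of $Y$ satisfies
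\[
\KL(P_Y\|Q)\le a^{-1}e^{2+2/a}\rho^2m .
\]
\end{lemma}

The algorithm rests on a second property. For a standard Gaussian $\xi$, define
\begin{align}\label{eq:Lambda}
\Lambda_\sigma(w)=\sqrt{\frac\pi2}\,\sigma\,\Ebb[\Sign(w+\sigma\xi)]=\int_0^we^{-t^2/(2\sigma^2)}dt,
\qquad D_\sigma=\Lambda_\sigma-\Lambda_{\sigma/2}.
\end{align}
As observed in \cite{tang}, $\Lambda_\sigma(w)\to w$ as $\sigma\to\infty$. The increments between consecutive scales are small in $\ell_1$, whatever the dimension.

\begin{lemma}\label{lm:l1}
For $u,u'\in\Rbb^d$ and any zero-mean random vector $\nu$,
\begin{gather*}
\sigma\|D_\sigma(u)\|_1\le\|u\|^2,\qquad
\sigma\|\Ebb D_\sigma(u+\nu)-D_\sigma(u)\|_1\le\Ebb\|\nu\|^2,\\
\sigma\|D_\sigma(u)-D_\sigma(u')\|_1\le2(\|u\|+\|u'\|)\,\|u-u'\|.
\end{gather*}
\end{lemma}

\begin{remark}
A plain average of $n$ rescaled votes at scale $\sigma$ has variance of order $d\sigma^2/n$, which is the source of the factor $d$. By Lemma~\ref{lm:l1}, most entries of an increment at a large scale are negligible, and the increment changes slowly along the iterates. The server can therefore shrink small entries to zero and reuse old votes.
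\end{remark}

\section{MS-SignFedAvg algorithm and its optimality}\label{sec:main}

We first specify the class of methods.

\begin{definition}[Sign-based method]\label{def:method}
For each of $N$ messages, the server chooses a \emph{request}: a point $x_0\in\Rbb^d$, a stepsize $\gamma\ge0$, and a noise distribution for each coordinate. The request may depend on all earlier messages and on the server's own randomness. A client $i$ is drawn uniformly and independently of the past. Using its minibatch oracle $g_i$, it computes
\[
g_s=g_i(x_{s-1}),\quad x_s=x_{s-1}-\gamma g_s\quad(s=1,\dots,E),\qquad
Y=\Sign\Big(\frac1E\sum_{s=1}^Eg_s+\xi\Big),
\]
where the entries of $\xi$ are drawn independently from the requested distributions. The server sees only $Y$. After $N$ messages it outputs any point $\hat x$. The method is \emph{balanced} if all requested distributions are balanced.
\end{definition}

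With client sampling, $z$-SignFedAvg is a balanced method for every $z$ and every noise scale. So are its variants with majority vote, server momentum, or coordinatewise scales learned from past messages. We use the conditions of \cite[Assumption~1]{tang}, with a single smoothness constant.

\begin{assumption}\label{asp}
For all clients $i$ and all $x,y\in\Rbb^d$:
\begin{enumerate}
\item[A.1] Each oracle call uses fresh randomness, $\Ebb[g_i(x)]=\nabla f_i(x)$, and $\Ebb\|g_i(x)-\nabla f_i(x)\|^2\le\zeta^2$.
\item[A.2] $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\item[A.3] $f(0)-\inf f\le\Delta$.
\item[A.4] $\|\nabla f_i(x)\|\le G$.
\end{enumerate}
\end{assumption}

A method is \emph{$\eps$-accurate} if $\Ebb\|\nabla f(\hat x)\|^2\le\eps^2$ on every instance of \eqref{eq:problem} that satisfies Assumption~\ref{asp}, for every pool size $M$.

\subsection{Case 1: balanced noise}

Algorithm~\ref{alg} collects votes at the scales $\sigma_k=2^k\sigma_0$ and estimates each increment separately. For each entry, it averages over as many past rounds as are consistent with the recent ones.

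\begin{algorithm}[htbp]
\caption{MS-SignFedAvg (multi-scale sign-based FedAvg)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Rounds $T$, group size $n$, noise scales $\sigma_0,\dots,\sigma_R$, width $\delta$.
\STATE Set $x_1=0$.
\FOR{$t=1$ to $T$}
\STATE \textbf{On Clients:}
\STATE For each $k=0,\dots,R$, sample $n$ clients. Each computes the mean $\bar g$ of $E$ minibatch gradients at $x_t$ (that is, $\gamma=0$) and sends $\Sign(\bar g+\sigma_k\xi)$ with $\xi\sim\mathcal N(0,I_d)$.
\STATE \textbf{On Server:}
\STATE Let $\bar Y_{k,t}$ be the mean message of group $k$.
\FOR{$k=1,\dots,R$ and $j=1,\dots,d$}
\STATE $\hat\mu_{k,t}(j)=\sqrt{\pi/2}\,\big(\sigma_k\bar Y_{k,t}(j)-\sigma_{k-1}\bar Y_{k-1,t}(j)\big)$.
\STATE For each power of two $w\le t$, let $J_w$ be the closed interval with center $\frac1w\sum_{s=t-w+1}^t\hat\mu_{k,s}(j)$ and radius $2\sigma_k\delta/\sqrt w$.
\STATE Let $\tilde\mu_{k,t}(j)$ be the point nearest to $0$ in the last nonempty set among $J_1,\ J_1\cap J_2,\ J_1\cap J_2\cap J_4,\dots$
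\ENDFOR
\STATE $x_{t+1}=x_t-\frac1{2L}\sum_{k=1}^R\tilde\mu_{k,t}$.
\ENDFOR
\RETURN $\hat x$ drawn uniformly from $x_1,\dots,x_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps\le\min\{G,L\Delta/G\}$ and $T=\lceil16L\Delta/\eps^2\rceil$. With the parameters in Appendix~\ref{app:upper}, Algorithm~\ref{alg} is $\eps$-accurate, and its number of messages is
\[
N\le C\Big(\frac{L\Delta G^3}{\eps^5}+\frac{L\Delta\zeta^4}{E^2\eps^6}\Big)\log^6\frac{2dT(G+\zeta)}{\eps}.
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $L\Delta\le G^2$, $\eps\le cL\Delta/G$ and $d\ge(E(G+\zeta)/\eps)^C$. Every $\eps$-accurate balanced method satisfies
\begin{align}\label{eq:lower}
N\ge c\Big(\underbrace{\frac{L\Delta G^3}{\eps^5}}_{\text{\rm (a) Heterogeneity}}
+\underbrace{\frac{L\Delta\zeta^4}{E^2\eps^6}}_{\text{\rm (b) Minibatch noise}}\Big).
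\end{align}
This remains true if $\|g_i(x)-\nabla f_i(x)\|\le\zeta$ is required to hold almost surely.
\end{theorem}

If $L\Delta>G^2$, the theorem applies with $\Delta$ replaced by $G^2/L$, so the exponents of $\eps$ are unchanged. Expressed as a rate, the optimal squared gradient norm after $N$ messages is, up to logarithms and in the range of the two theorems,
\[
\Big(\frac{L\Delta G^3}{N}\Big)^{2/5}+\Big(\frac{L\Delta\zeta^4}{E^2N}\Big)^{1/3}.
\]

\textbf{What do local steps achieve?}
They reduce term (b) by the factor $E^2$, and term (b) is dominated by term (a) once $E\ge\zeta^2/\sqrt{G^3\eps}$. They have no effect on term (a). In the worst case, a positive local stepsize saves at most logarithmic factors over a local minibatch.

\textbf{Linear speedup.}
The messages of one iteration are requested at the same point. If only $n'$ clients are available per round, Algorithm~\ref{alg} therefore takes $\Oc(L\Delta/\eps^2+N/n')$ rounds.

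\textbf{Relationship to \cite{tang}.}
The guarantees in \cite{tang} improve as the noise passes from Gaussian to uniform. In the dimension-free setting there is no such hierarchy, since Gaussian noise is already optimal up to logarithms. The theorems of \cite{tang} assume full participation, whereas term (a) relies on sampling from a large pool. Term (b) also constrains full participation: for $E=1$ and $L\Delta\le\zeta^2$ it holds with identical clients (Remark~\ref{rm:single}). Hence $\tau^{-1/3}$ is the best dimension-free rate for any variant of $z$-SignSGD within Definition~\ref{def:method}, even with bounded minibatch errors.

\subsection{Case 2: one-sided noise}

If the noise has a known sign, a client with nothing to report sends a predictable bit, and a rare large entry stands out.

\begin{proposition}\label{prop:onesided}
Let $\eps\le\min\{G,\sqrt{L\Delta}\}$. There is an $\eps$-accurate sign-based method, each of whose noise distributions is uniform on an interval on one side of $0$, with
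\[
N\le C\Big(\frac{L\Delta G^2}{\eps^4}+\frac{L\Delta\zeta^2}{E\eps^4}\Big)\log\frac{2d(G+\zeta)}{\eps}.
\]
\end{proposition}

\subsection{Comparison of the two cases}

Table~\ref{table} collects the bounds. The two cases use the same clients and messages of the same length. Their polynomial separation comes from the noise distribution alone.

\begin{table}[htbp]
\centering
\caption{Number of messages divided by $L\Delta$, without constants and logarithms. The second row is the leading term in \cite{tang} after tuning the stepsize, under full participation and minibatch errors bounded by $Q_\infty$ in each coordinate.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Method} & \textbf{Messages} & \textbf{Type of bound}\\ \hline\hline
Uncompressed minibatch SGD & $(G^2+\zeta^2/E)\,\eps^{-4}$ & upper\\ \hline
$\infty$-SignFedAvg \cite{tang} & $d\,(G+Q_\infty)^2\eps^{-4}$ & upper\\ \hline
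Balanced noise (Case 1) & $G^3\eps^{-5}+(\zeta^4/E^2)\,\eps^{-6}$ & upper and lower\\ \hline
One-sided noise (Case 2) & $(G^2+\zeta^2/E)\,\eps^{-4}$ & upper\\ \hline
\end{tabular}
\end{table}

\subsection{Implication for randomized response and unreliable links}

Bits may be flipped after compression, either deliberately for privacy or by the uplink. The flips then play the role of balanced noise.

\begin{corollary}\label{cor:flip}
Suppose that each bit is flipped independently with a known probability $a\in(0,\frac12)$. With constants depending on $a$, the bound of Theorem~\ref{thm:upper} remains achievable, and Theorem~\ref{thm:lower} holds for all sign-based methods, balanced or not.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to logarithms, the dimension-free complexity of sign-based FL with symmetric noise. Heterogeneity costs $\eps^{-5}$ messages and minibatch noise costs $\eps^{-6}$, against $\eps^{-4}$ without compression. To do better, a method must leave the class of balanced methods. One-sided noise is one way to do so. Client memory \cite{karimireddy} and random rotations \cite{suresh} are also outside the class. The exact logarithmic factors, the dependence on $L\Delta$ when $L\Delta>G^2$, and the complexity in small dimension remain open.

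\newpage
\appendix
\section*{Appendix}

\section{Proofs for the sign operator}

\subsection{Proof of Lemma~\ref{lm:gp}}

Let $S_j$ be the indicator of $j\in S$, let $\rho_0=\Pbb(S_j=1)\le\rho$, and let $a_j=Q(Y(j)=1)$. Following \cite{gp}, put $U_j=(Y(1),\dots,Y(j-1),S_{j+1},\dots,S_m)=(Y_{<j},S_{>j})$. Define
\[
q_j=\Pbb(S_j=1\mid U_j),\qquad a_j'=\Pbb(Y(j)=1\mid U_j).
\]
Given $U_j$ and $S_j=0$, the bit $Y(j)$ equals $1$ with probability $a_j$. Hence $|a_j'-a_j|\le q_j\max\{a_j,1-a_j\}$, and
\[
\kl(a_j'\|a_j)\le\frac{(a'_j-a_j)^2}{a_j(1-a_j)}\le\frac{q_j^2}a .
\]
The chain rule gives
\[
\KL(P_Y\|Q)=\sum_j\Ebb\kl(a_j'\|a_j)-\sum_jI(Y(j);S_{>j}\mid Y_{<j}).
\]
The last sum equals $\sum_jI(S_j;Y_{<j}\mid S_{>j})$, because both expand to $\sum_{j<l}I(Y(j);S_l\mid Y_{<j},S_{>l})$. This is Csisz\'ar's sum identity. Since the $S_j$ are independent, $I(S_j;Y_{<j}\mid S_{>j})=I(S_j;U_j)=\Ebb\kl(q_j\|\rho_0)$. Therefore
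\[
\KL(P_Y\|Q)\le\sum_j\Ebb\big[q_j^2/a-\kl(q_j\|\rho_0)\big].
\]
If $q\ge e^{1+1/a}\rho$, then $\kl(q\|\rho_0)\ge q\log(q/\rho_0)-q\ge q/a\ge q^2/a$. Otherwise $q^2/a\le a^{-1}e^{2+2/a}\rho^2$. Each summand is thus at most $a^{-1}e^{2+2/a}\rho^2$. \qed

\subsection{Proof of Lemma~\ref{lm:l1}}

By \eqref{eq:Lambda}, $\Lambda_\sigma''(w)$ has the sign of $-w$ and absolute value at most $1/\sigma$. Thus $|D_\sigma''|\le2/\sigma$. Also $D_\sigma(0)=D_\sigma'(0)=0$. For real $w,w'$ it follows that
\begin{gather*}
\sigma|D_\sigma(w)|\le w^2,\qquad
\sigma|D_\sigma(w+w')-D_\sigma(w)-D'_\sigma(w)w'|\le w'^2,\\
\sigma|D_\sigma(w)-D_\sigma(w')|\le2(|w|+|w'|)|w-w'|.
\end{gather*}
Sum over the coordinates, using $\Ebb\nu=0$ in the second inequality and Cauchy--Schwarz in the third. \qed

\section{Proofs of the upper bounds}\label{app:upper}

Put $\bar\zeta^2=\zeta^2/E$ and $V^2=G^2+\bar\zeta^2$. The local mean $\bar g$ of a sampled client at $x$ satisfies $\Ebb\bar g=\nabla f(x)$ and $\Ebb\|\bar g\|^2\le V^2$. In both proofs we take
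\[
T=\Big\lceil\frac{16L\Delta}{\eps^2}\Big\rceil,\qquad
\sigma_k=\frac{2^k\eps}{12\sqrt d},\qquad
R=\min\Big\{k:\sigma_k\ge\frac{4V^2}{\eps}\Big\}.
\]
For any update $x_{t+1}=x_t-\hat g_t/(2L)$, smoothness gives
\[
f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{4L}+\frac{\|\hat g_t-\nabla f(x_t)\|^2}{4L}-\frac L2\|x_{t+1}-x_t\|^2 .
\]
Writing $P=L^2\sum_{t\le T}\|x_{t+1}-x_t\|^2$ and summing, we obtain
\begin{align}\label{eq:descent}
\sum_{t\le T}\|\nabla f(x_t)\|^2+2P\le4L\Delta+\sum_{t\le T}\|\hat g_t-\nabla f(x_t)\|^2 .
\end{align}

\subsubsection*{Proof of Theorem~\ref{thm:upper}}

For a small absolute constant $c$, choose
\[
\lambda=c\min\Big\{\Big(\frac\eps G\Big)^{3/2},\frac{\eps^2}{\bar\zeta^2}\Big\},\qquad
\delta=\frac\lambda{R^2},\qquad
n=\Big\lceil\frac{2\pi}{\delta^2}\log\frac{8dRT^2G^2}{\eps^2}\Big\rceil .
\]
Then $N=T(R+1)n$ satisfies the stated bound. Let $\mu_k(x)=\Ebb D_{\sigma_k}(\bar g)$, with $\bar g$ computed at $x$. Applying Lemma~\ref{lm:l1} to each client and averaging gives
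\begin{align}\label{eq:mu}
\sigma_k\|\mu_k(x)\|_1\le V^2,\qquad
\sigma_k\|\mu_k(x)-\mu_k(x')\|_1\le2\bar\zeta^2+\min\{2G^2,\,4GL\|x-x'\|\}.
\end{align}
The sum $\sum_{k=1}^R\mu_k(x)$ telescopes to $\Ebb\Lambda_{\sigma_R}(\bar g)-\Ebb\Lambda_{\sigma_0}(\bar g)$. Since $|\Lambda_\sigma(w)-w|\le w^2/(2\sigma)$ and $|\Lambda_\sigma|\le\sigma\sqrt{\pi/2}$,
\begin{align}\label{eq:bias}
\Big\|\sum_{k=1}^R\mu_k(x)-\nabla f(x)\Big\|\le\frac{V^2}{2\sigma_R}+\sigma_0\sqrt{\frac{\pi d}2}\le\frac\eps4 .
\end{align}
The estimation error is controlled by the following lemma.

\begin{lemma}\label{lm:track}
With probability at least $1-\eps^2/(4G^2)$, for all $k=1,\dots,R$,
\[
\sum_{t\le T}\|\tilde\mu_{k,t}-\mu_k(x_t)\|^2\le C\delta\Big(T\bar\zeta^2+G^2\sqrt T+(TG^2)^{3/4}P^{1/4}\Big).
\]
\end{lemma}

On this event, \eqref{eq:bias} and Cauchy--Schwarz over $k$ show that $\hat g_t=\sum_k\tilde\mu_{k,t}$ satisfies
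\[
\sum_{t\le T}\|\hat g_t-\nabla f(x_t)\|^2\le\frac{T\eps^2}8+C\lambda\Big(T\bar\zeta^2+G^2\sqrt T+(TG^2)^{3/4}P^{1/4}\Big).
\]
By Young's inequality, the term containing $P$ is at most $P+C\lambda^{4/3}TG^2$. Substituting into \eqref{eq:descent} gives
\[
\frac1T\sum_{t\le T}\|\nabla f(x_t)\|^2\le\frac{3\eps^2}8+C\Big(\lambda\bar\zeta^2+\frac{\lambda G^2}{\sqrt T}+\lambda^{4/3}G^2\Big).
\]
We have $T\ge G/\eps$ because $\eps\le L\Delta/G$. The right side is therefore at most $\eps^2/2$ when $c$ is small. Off the event we use $\|\nabla f\|\le G$, which adds at most $\eps^2/4$ to the expectation. \qed

\begin{proof}[Proof of Lemma~\ref{lm:track}]
Fix $k,j,t$ and a window length $w$, and abbreviate $\mu_s=\mu_k(x_s)(j)$. Given the earlier rounds, $\hat\mu_{k,s}(j)$ has mean $\mu_s$. The window average of $\hat\mu_{k,s}(j)-\mu_s$ is thus a sum of $2wn$ martingale differences, each with range at most $\sqrt{2\pi}\,\sigma_k/(wn)$. By the Azuma--Hoeffding inequality, it exceeds $\sigma_k\delta/\sqrt w$ in absolute value with probability at most $2e^{-n\delta^2/(2\pi)}$. There are at most $dRT^2$ choices of $(k,j,t,w)$. With the stated probability none of these deviations occurs, and we work on that event.

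Let $B_w=\big|\frac1w\sum_{s=t-w+1}^t\mu_s-\mu_t\big|$, and call $w$ \emph{accurate} if $B_w\le\sigma_k\delta/\sqrt w$. An accurate window has $\mu_t\in J_w$, and $w=1$ is always accurate. There are two cases.

Suppose that some window is inaccurate, and let $w$ be the smallest one. Then $\mu_t\in J_1\cap\dots\cap J_{w/2}$, so both $\mu_t$ and $\tilde\mu_{k,t}(j)$ lie in $J_{w/2}$. The squared error is at most $32\sigma_k^2\delta^2/w\le32\delta\sigma_kB_w/\sqrt w$.

Suppose that all windows are accurate. Then $\mu_t$ lies in the final intersection, so $\tilde\mu_{k,t}(j)$ lies between $0$ and $\mu_t$. The largest window has $w>t/2$. The error is at most both $|\mu_t|$ and $4\sigma_k\delta/\sqrt w$, so its square is at most $6\delta\sigma_k|\mu_t|/\sqrt t$.

We add these bounds over all windows and all $j$, and apply \eqref{eq:mu}. With $\ell_{t,w}=\sum_{s=t-w+1}^{t-1}\|x_{s+1}-x_s\|$, this gives
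\[
\|\tilde\mu_{k,t}-\mu_k(x_t)\|^2\le\frac{6\delta V^2}{\sqrt t}+C\delta\sum_{w\le t}\frac{\bar\zeta^2+\min\{G^2,GL\ell_{t,w}\}}{\sqrt w},
\]
where $w$ runs over powers of two. Each step belongs to at most $w$ windows of length $w$, so $L\sum_t\ell_{t,w}\le w\sqrt{TP}$. Summing over $t$ bounds the total error by
\[
C\delta\Big(V^2\sqrt T+T\bar\zeta^2+\sum_w\min\big\{TG^2/\sqrt w,\ G\sqrt{TPw}\big\}\Big).
\]
For $\alpha,\beta\ge0$, the sum of $\min\{\alpha/\sqrt w,\beta\sqrt w\}$ over powers of two splits into two geometric series and is at most $C\sqrt{\alpha\beta}$. This proves the lemma.
\end{proof}

\subsubsection*{Proof of Proposition~\ref{prop:onesided}}

Use $\gamma=0$ and put $\sigma_{-1}=0$. In each round, for each $k=0,\dots,R$ and $\vartheta\in\{\pm1\}$, request $n$ messages in which every $-\vartheta\xi(j)$ is uniform on $[\sigma_{k-1},\sigma_k]$. Let $Z_{k,\vartheta}(j)$ be the fraction of these messages whose $j$-th bit is $\vartheta$, and put
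\[
\hat g=\sum_{k,\vartheta}\vartheta\,(\sigma_k-\sigma_{k-1})Z_{k,\vartheta}.
\]
Then $\Ebb\hat g$ is the mean of $\bar g$ clipped entrywise to $[-\sigma_R,\sigma_R]$. Since $(|w|-\sigma)_+\le w^2/(4\sigma)$, the bias has norm at most $\eps/16$. The groups are independent, so
\[
n\operatorname{Var}\hat g(j)\le\sigma_0^2+\sum_{k=1}^R\sigma_{k-1}^2\Pbb(|\bar g(j)|>\sigma_{k-1})\le\sigma_0^2+\tfrac43\Ebb\bar g(j)^2 .
\]
With $n=\lceil4V^2/\eps^2\rceil$ we get $\Ebb\|\hat g-\nabla f(x)\|^2\le\eps^2/2$. By \eqref{eq:descent}, a uniformly random iterate is $\eps$-accurate. The number of messages is $2T(R+1)n$. \qed

\section{Proofs of the lower bounds}\label{app:lower}

\subsection{The hard instance}

Fix integers $K,m,A\ge1$ and $r\in(0,1)$ with $rm\ge1$. A point $u\in\Rbb^{Km}$ has blocks $u^1,\dots,u^K\in\Rbb^m$. For functions of $u$, norms and gradients refer to the inner product $\langle u,u'\rangle=\frac1m\sum_{k,j}u^k(j)u'^k(j)$. An entry of the gradient is thus $m$ times the partial derivative.

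Put $\beta=4\sqrt A$. Define scalar functions that vanish at $0$ by
\[
h'(w)=\max\{-\beta,\min\{w,\beta\}\},\qquad
\psi'(w)=\min\{1,(2-|w|/2)_+\},\qquad
\varphi(w)=A\psi(w/A).
\]
The functions $\psi,\varphi$ are odd and nondecreasing, and they equal the identity on $[-2,2]$. Moreover $|\psi|\le3$ and $|\varphi(w)|\le\min\{|w|,3A\}$. Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. It is nonnegative with bounded second derivative, so $\chi'^2\le C\chi$.

Each block has a hidden vector $v^k\in\{\pm1\}^m$. Define
\[
c_k(u)=\frac1m\sum_jv^k(j)\psi(u^k(j)),\qquad
\chi_k=\chi(c_k),\quad\chi_0=1,\qquad
p_k=\chi_{k-1}\prod_{l=k}^K(1-\chi_l).
\]
We view $\chi_k$ as a gate that opens when $u^k$ is correlated with $v^k$. If each gate $l$ is opened independently with probability $\chi_l$, then $p_k$ is the probability that $k-1$ is the last open gate. In particular $\sum_kp_k\le1$.

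The client randomness consists of a uniform vector $b\in\{\pm2\beta\}^{Km}$ and independent sets $S=(S^1,\dots,S^K)$. To draw $S^k$, first draw $\tilde S^k\subseteq\{1,\dots,m\}$ by including each index independently with probability $r$. Put $S^k=\tilde S^k$ if $|\tilde S^k|\le3rm$, and $S^k=\emptyset$ otherwise. By Markov's inequality and $rm\ge1$, the inclusion probability $\bar r=\Pbb(j\in S^k)$ is at least $r/2$. Define
\begin{gather*}
y_k^S(u)=\frac1{\bar rm}\sum_{j\in S^k}v^k(j)\varphi(u^k(j)),\qquad
M_S(u)=\sum_{k=1}^Kp_k\,(y^S_k-c_k),\\
H(u)=\frac1m\sum_{k,j}h(u^k(j))-\sum_{k=1}^K\chi_{k-1}(7+c_k),\\
F_{b,S}(u)=\langle b,u\rangle+H(u)-M_S(u),\qquad F=\Ebb_{b,S}F_{b,S}.
\end{gather*}
The function $H$ is the chain. The term $M_S$ moves all information about the current hidden vector onto the sparse set $S^k$. The vector $b$ prevents the server from using the known term $h'$ as one-sided noise.

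We use this family in two modes.
\begin{itemize}
\item[(H)] A client draws $(b,S)$ once and uses $\nabla F_{b,S}$ in all $E$ steps. Here we put $\rho=r$.
\item[(M)] A client draws $b$ once and uses $\nabla F_{b,S}$ with a fresh $S$ at each step. Here we put $\rho=Er$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:lower}}

The theorem follows from three lemmas, which are proved afterwards.

\begin{lemma}\label{lm:reg}
There is an absolute constant $C_0$ such that the following hold for all $v,b,S$.
\begin{enumerate}
\item[(i)] $\langle b,\cdot\rangle+H$ is $C_0$-smooth, with gradient norm at most $C_0\sqrt{AK}$.
\item[(ii)] $M_S$ is $C_0(A+r^{-1/2}+(rA)^{-1})$-smooth, with gradient norm at most $C_0(A+r^{-1/2})$.
\item[(iii)] $F(0)-\inf F\le10K$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:nonstat}
If $c_K(u)\le\frac14$, then $\|\nabla F(u)\|>\frac14$.
\end{lemma}

\begin{lemma}\label{lm:progress}
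There is an absolute constant $\kappa_0>0$ with the following property. Let $\rho\le\kappa_0$ and $m\ge(KE^2/(\kappa_0\rho^2))^2$, and let $v^1,\dots,v^K$ be independent and uniform. In either mode, the output $\hat u$ of a balanced method with $N\le\kappa_0K/\rho^2$ messages satisfies $c_K(\hat u)\le\frac14$ with probability at least $\frac12$.
\end{lemma}

We rescale every function $\Phi$ of $u$ to $x\mapsto8\eps\ell\,\Phi(\sqrt m\,x/\ell)$, where $\ell=32C_0A\eps/L$. This multiplies gradient norms by $8\eps$, smoothness constants by $L/(4C_0A)$, and gaps by $8\eps\ell$. Stepsizes and noise are multiplied by positive constants, so balanced methods remain balanced. For a small absolute constant $\kappa_1$, take
\[
K=\big\lfloor\kappa_1^2L\Delta/(A\eps^2)\big\rfloor .
\]
By Lemma~\ref{lm:reg}(iii), the rescaled gap is at most $2560C_0\kappa_1^2\Delta\le\Delta$. We also have $\eps\sqrt{AK}\le\kappa_1\sqrt{L\Delta}\le\kappa_1G$. The hypotheses of the theorem give $G/\eps\ge L\Delta/(G\eps)\ge1/c$. For small $c$, this makes $K\ge1$ in both cases below, and it makes $A$ large in the first.

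\emph{Term (a).} Use mode (H) with $A=\lfloor\kappa_1G/\eps\rfloor$ and $r=A^{-2}$. The clients are the rescaled functions $F_{b,S}$, with exact gradients. Since $1/r$ is an integer, their law is uniform on a finite pool with repetitions. By Lemma~\ref{lm:reg} they are $L$-smooth, and their gradient norms are at most $8\eps C_0(\sqrt{AK}+2A)\le24C_0\kappa_1G\le G$. Here $K/\rho^2=KA^4$ is of order $L\Delta G^3/\eps^5$.

\emph{Term (b).} Use mode (M) with $A=1$ and $r=(16C_0\eps/\zeta)^2$. If $\zeta=0$ or $Er>\kappa_0$, then $\zeta^4/(E^2\eps^4)$ is bounded by a constant, and term (a) already gives \eqref{eq:lower}. So assume $\rho=Er\le\kappa_0$. Since $\varphi=\psi$, we have $\Ebb M_S=0$. The clients are the rescaled functions $\langle b,\cdot\rangle+H$, which satisfy A.2 and A.4 by Lemma~\ref{lm:reg}(i). The minibatch error is the rescaled $-\nabla M_S$. It has mean zero and norm at most $16\eps C_0r^{-1/2}=\zeta$. Here $K/\rho^2$ is of order $L\Delta\zeta^4/(E^2\eps^6)$.

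In both cases take the least $m$ allowed by Lemma~\ref{lm:progress}. It satisfies $rm\ge1$ and $Km\le(E(G+\zeta)/\eps)^C$. Any further coordinates are left unused, so their bits carry no information. Suppose $N\le\kappa_0K/\rho^2$. By Lemmas~\ref{lm:nonstat} and~\ref{lm:progress}, $\|\nabla f(\hat x)\|>2\eps$ with probability at least $\frac12$. Hence $\Ebb\|\nabla f(\hat x)\|^2>\eps^2$ for some fixed $v$. The larger of the two resulting bounds gives \eqref{eq:lower}. \qed

\begin{remark}\label{rm:single}
Let $E=1$ and $L\Delta\le\zeta^2$. In mode (M), both $b$ and $S$ are then redrawn for every gradient. The rescaled $b$ has norm $64\eps\sqrt K\le64\kappa_1\zeta\le\zeta/2$. After multiplying $r$ by $4$, we can regard $(b,S)$ as the minibatch randomness of a single client with objective $f$. The condition $\rho\le\kappa_0$ holds because $\eps\le c\sqrt{L\Delta}\le c\zeta$. Term (b) therefore holds for any number of identical clients.
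\end{remark}

\begin{proof}[Proof of Lemma~\ref{lm:reg}]
Each $c_k$ depends only on block $k$, is $\frac12$-smooth, and has $|c_k|\le3$ and $\|\nabla c_k\|\le1$. Suppose that a function $\Phi$ on $[-3,3]^K$ has partial derivatives and Hessian norm bounded by $B$. Then $\Phi(c_1(u),\dots,c_K(u))$ is $2B$-smooth, and its gradient norm is at most that of $\Phi$.

(i) As a function of $(c_1,\dots,c_K)$, the sum $\sum_k\chi_{k-1}(7+c_k)$ has bounded partial derivatives and a tridiagonal Hessian with bounded entries. The remaining terms are $1$-smooth and have gradient norm at most $3\beta\sqrt K$.

(ii) For constants $|z_k|\le1$, let $\Phi=\sum_kp_kz_k$. This is an expectation over the random gates, and it is affine in each $\chi_l$. Gate $l$ matters only when all later gates are closed. Hence, for $l<l'$,
\begin{align}\label{eq:gates}
\Big|\frac{\partial\Phi}{\partial\chi_l}\Big|\le2\prod_{i>l}(1-\chi_i),\qquad
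\Big|\frac{\partial^2\Phi}{\partial\chi_l\partial\chi_{l'}}\Big|\le2\prod_{i>l,\,i\ne l'}(1-\chi_i).
\end{align}
Now view $\Phi$ as a function of $(c_1,\dots,c_K)$ and use $\chi'^2\le C\chi$. Its squared gradient norm, and the squared Frobenius norm of the off-diagonal part of its Hessian, are respectively at most
\[
C\sum_l\chi_l\prod_{i>l}(1-\chi_i)\le C,\qquad
C\sum_{l<l'}\chi_l\chi_{l'}\prod_{i>l,\,i\ne l'}(1-\chi_i)\le C .
\]
Indeed, each sum adds probabilities of disjoint events, which specify the last open gate or the last two. The diagonal of the Hessian is bounded as well. Therefore, in any unit direction in $u$,
\begin{align}\label{eq:pk}
\sum_k|\partial p_k|\le C,\qquad\sum_k|\partial^2p_k|\le C .
\end{align}
Let $e_k=y_k^S-c_k$. From $|S^k|\le3rm$ and $\bar r\ge r/2$ we get $|e_k|\le21A$, $|\partial e_k|\le\sqrt{12/r}+1$ and $|\partial^2e_k|\le(rA)^{-1}+\frac12$. All these functions are $C^1$ and piecewise $C^2$ along every line. Claim (ii) now follows from the product rule, \eqref{eq:pk} and $\sum_kp_k\le1$.

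(iii) We have $F=H-\sum_kp_k\bar e_k$, where
\begin{align}\label{eq:ebar}
\bar e_k=\frac1m\sum_jv^k(j)\,(\varphi-\psi)(u^k(j)).
\end{align}
Since $|(\varphi-\psi)(w)|\le(|w|-2)_+\le h(w)$, it follows that $F\ge-10K$. Finally $F(0)=-7$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:nonstat}]
Suppose that $g=\nabla F(u)$ has norm at most $\frac14$. With $w=v^k(j)u^k(j)$, differentiation gives
\begin{align}\label{eq:grad}
v^k(j)g^k(j)=h'(w)-(\chi_{k-1}-p_k+\alpha_k)\psi'(w)-p_k\varphi'(w),
\end{align}
where
\[
\alpha_k=\chi'(c_k)\Big(\mathbf 1_{k<K}\,(7+c_{k+1})+\sum_l\frac{\partial p_l}{\partial\chi_k}\bar e_l\Big).
\]

We first show that $\alpha_k\ge0$. If $|w|\le4$, then $|(\varphi-\psi)(w)|\le1$. If $|w|>4$, then $\psi'(w)=0$ and $|h'(w)|\ge4$, so $|g^k(j)|\ge\frac34|h'(w)|$. In that case
\[
|(\varphi-\psi)(w)|\le\min\{|w|,3A\}\le h'(w)^2\le2g^k(j)^2.
\]
By \eqref{eq:ebar}, $|\bar e_l|\le1+2\|g\|^2\le2$ for all $l$. By \eqref{eq:gates}, the sum in $\alpha_k$ has absolute value at most $4$. Hence $\alpha_k\ge0$ for $k<K$. Also $\alpha_K=0$, because $c_K\le\frac14$.

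Let $k$ be the first block with $c_k<\frac12$, so that $\chi_{k-1}=1$. We claim that $1-\psi(w)\le2|g^k(j)|$ for every $j$. For $w>1$ the left side is negative. For $-2\le w\le1$, the right side of \eqref{eq:grad} is at most $w-1=\psi(w)-1$. For $w<-2$ it is at most $-2$, while $1-\psi(w)\le4$. Averaging over $j$ gives $\frac12<1-c_k\le2\|g\|$, a contradiction.
\end{proof}

It remains to prove Lemma~\ref{lm:progress}. Let $F^{(k)}_{b,S}$ be obtained from $F_{b,S}$ by replacing $\chi_k,\dots,\chi_K$ with $0$. We call a message computed from these functions a \emph{level-$k$ message}. It depends on $v$ only through $v^1,\dots,v^k$. Moreover,
\begin{align}\label{eq:agree}
\nabla F^{(k)}_{b,S}(u)=\nabla F_{b,S}(u)\quad\text{whenever }c_l(u)\le\tfrac14\text{ for all }l\ge k .
\end{align}
For a request with point $u$ and stepsize $\gamma$, define the \emph{free trajectory} by
\[
\tilde u_0=u,\qquad\tilde u_s=\tilde u_{s-1}-\gamma\big(b+h'(\tilde u_{s-1})\big).
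\]
Its coordinates evolve separately, and the recursion does not involve $v$.

In $F^{(k)}_{b,S}$ we have $p_k=\chi_{k-1}$, so the two terms containing $c_k$ cancel. Apart from $b$ and $h$, block $k$ enters only through $-\chi_{k-1}y_k^S$, and the later blocks do not enter at all. This gives the following property of a level-$k$ message.
\begin{itemize}
\item[($\ast$)] The coordinates of the blocks $l>k$, and the coordinates of block $k$ that lie in none of the client's sets $S^k$, follow the free trajectory and influence no other coordinate.
\end{itemize}

\begin{lemma}\label{lm:message}
Fix $v^1,\dots,v^{k-1}$ and a balanced request. Let $v^k$ have any law and be independent of the client's randomness. Then the level-$k$ message $Y$ satisfies
\[
I(v^k;Y)\le C\rho^2m+CKE(E+\log m).
\]
\end{lemma}

\begin{proof}
Let $W$ consist of the client's randomness outside block $k$, namely the corresponding parts of $b$, of $\xi$ and of the sets. Since $W$ is independent of $v^k$, we have $I(v^k;Y)\le I(v^k;Y\mid W)$. Condition on $W$. By ($\ast$), the blocks $Y^l$ with $l>k$ are then constant. It suffices to bound $I(v^k;Y^k\mid W)$ and the entropy of the earlier blocks.

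\emph{Block $k$.} Let $Z(j)$ be the bit that coordinate $j$ of this block would produce on the free trajectory. It depends only on $b^k(j)$ and $\xi^k(j)$, so the law $Q$ of $Z$ is a product law that does not depend on $v^k$. Because $|h'|\le\beta<|b^k(j)|$, the averaged free gradient has the strict sign of $b^k(j)$. The noise is balanced, so each value of $Z(j)$ has probability at least $\frac14$.

Let $S^\ast$ be the union of the client's untruncated sets $\tilde S^k$. It contains each index independently with probability at most $\rho$. Fix $v^k$. By ($\ast$), $Y^k$ equals $Z$ outside $S^\ast$, and the entries in $S^\ast$ do not depend on $b^k(j),\xi^k(j)$ for $j\notin S^\ast$. Lemma~\ref{lm:gp} with $a=\frac14$ gives
\[
I(v^k;Y^k\mid W)\le\Ebb\KL(P_{Y^k\mid v^k,W}\|Q)\le C\rho^2m .
\]

\emph{Blocks $l<k$.} These blocks can be affected by $v^k$, but only through a few scalars. At local step $s$, the gradient entry $j$ of block $l$ is
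\[
b^l(j)+h'(w)-v^l(j)\big(\theta_s\psi'(w)+\theta'_s\mathbf 1_{j\in S^l_s}\varphi'(w)\big).
\]
Here $w$ is the current value of the coordinate, $S_s^l$ is the set used at that step, and the scalars $\theta_s,\theta'_s$ are common to the block. We count the values that $Y^l$ can take as these $2E$ scalars range over all real numbers.

The functions $h',\psi',\varphi'$ are piecewise affine, with at most $10$ breakpoints in total. Fix a coordinate and one of the at most $11^E$ sequences of pieces that it could visit. Its iterates, and the argument of its final sign, are then polynomials of degree at most $E$ in the scalars. Comparing the iterates with the breakpoints identifies the true sequence step by step. Hence $Y^l$ is determined by the signs of at most $m\,11^E(10E+1)$ such polynomials.

By Warren's theorem \cite{warren}, in the form given in \cite{gj}, any $J\ge q$ real polynomials of degree at most $D$ in $q$ variables realize at most $(8eDJ/q)^q$ sign patterns in $\{-,0,+\}^J$. Therefore $Y^l$ has conditional entropy at most $CE(E+\log m)$. Summing over $l<k$ completes the proof.
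\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:progress}]
Condition on the server's randomness. Treat the output as request $N+1$, and repeat this request forever. Put $\eta=e^{-m/2304}$. When $\kappa_0$ is small, $m$ is large, the numbers $N,K,E,\rho^{-2}$ are at most $\sqrt m$, and the bound of Lemma~\ref{lm:message} is at most $C_1\rho^2m$ for an absolute constant $C_1$.

Say that an \emph{alarm} occurs in block $l$ if $c_l(\tilde u_s)>\frac18$ for some $0\le s<E$. Call a request \emph{$l$-dangerous} if, given the request and $v^l$, the probability of this alarm over $b$ exceeds $\eta$. For a request independent of $v^l$, Hoeffding's inequality bounds the probability of an alarm by $Ee^{-m/1152}=E\eta^2$. Markov's inequality then gives
\begin{align}\label{eq:danger}
\Pbb(\text{a request independent of $v^l$ is $l$-dangerous})\le E\eta .
\end{align}

\emph{Step 1: an auxiliary process.} Start with $k_0=1$. If $k_{t-1}\le K$ and request $t$ is $k_{t-1}$-dangerous, put $k_t=k_{t-1}+1$. Otherwise put $k_t=k_{t-1}$. Answer request $t$ with a level-$k_t$ message, where level $K+1$ means the true instance. This process does not use $v^l$ before it reaches level $l$.

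Consider two bad events. The first is that some request $t\le N+1$ is $l$-dangerous for an $l>k_{t-1}$. The second is that some message $t\le N$ has an alarm in a block $l$ although its request is not $l$-dangerous. By \eqref{eq:danger} and the definition of danger, their total probability is at most $2(N+1)KE\eta\le\frac14$.

Outside these events, no request $t\le N+1$ is $l$-dangerous for any $l\ge k_t$, and no message $t\le N$ has an alarm in such a block. By ($\ast$), the local iterates differ from the free trajectory in at most $3\rho m$ coordinates of these blocks. At every point where a gradient is evaluated, we therefore have $c_l\le\frac18+18\rho\le\frac14$ for all $l\ge k_t$. By \eqref{eq:agree}, the auxiliary and true processes, run with the same randomness, produce the same messages and the same output.

\emph{Step 2: each level is likely to last long.} Let $N_0=\lfloor\kappa_2/\rho^2\rfloor$, where $\kappa_2$ is a small absolute constant. Let $t_k$ be the time at which level $k$ is reached, with $t_1=1$. Call level $k$ \emph{short} if $t_k<\infty$ and $t_{k+1}\le t_k+N_0$.

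Condition on $v^1,\dots,v^{k-1}$ and on the history up to and including request $t_k$. The vector $v^k$ is still uniform. Consider the process that answers the $N_0$ requests starting at $t_k$ at level $k$, whether or not they are dangerous. It agrees with the auxiliary process until the latter leaves level $k$. So the probability that level $k$ is short is at most the probability of the event $\mathcal D$ that one of the requests $t_k,\dots,t_k+N_0$ of this process is $k$-dangerous.

By the chain rule and Lemma~\ref{lm:message}, the mutual information between $v^k$ and these $N_0$ messages is at most $C_1\kappa_2m$. The event $\mathcal D$ is determined by $v^k$ and the messages. Under the product of their marginal laws, \eqref{eq:danger} bounds its probability by $(N_0+1)E\eta\le e^{-m/4608}$. The data processing inequality gives
\[
\Pbb(\mathcal D)\,\frac m{4608}-\log2\le C_1\kappa_2m .
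\]
For small $\kappa_2$ and $\kappa_0$, each level is therefore short with probability at most $\frac18$.

\emph{Step 3: conclusion.} Choose $\kappa_0$ so small that $N\le KN_0/2$. If $k_{N+1}=K+1$, then at least half of the levels are short. By Markov's inequality this has probability at most $\frac14$. Thus, with probability at least $\frac12$, neither bad event occurs and $k_{N+1}\le K$. The output is then the same in both processes and is not $K$-dangerous. Since its free trajectory starts at $\hat u$, this implies $c_K(\hat u)\le\frac18$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:flip}}

For the upper bound, divide each received message by $1-2a$. This restores its mean and multiplies its range by $(1-2a)^{-1}$. It then suffices to multiply $n$ by $(1-2a)^{-2}$.

In the lower bound, balance was used only in Lemma~\ref{lm:message}, to keep the law of $Z(j)$ away from a point mass. Include the flips in the client's randomness. Each value of $Z(j)$ then has probability at least $a$ for every noise distribution, and Lemma~\ref{lm:gp} applies with this $a$. The rest of the proof is unchanged. \qed

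\end{document}
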